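\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bw}{\bar w}
\newcommand{\bk}{\bar\kappa}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Asymptotically Minimax Adaptive Learning Control\\ for a Class of Non-affine Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon tracking of bounded iteration-varying references by discrete-time non-affine systems of any relative degree $\rho$. The dynamics are continuously differentiable and affine in $p$ unknown time-varying parameters. These lie in a known ball on which the input gain is bounded away from zero. The disturbances have unknown bounds, and no global Lipschitz condition is imposed. We construct a learning scheme whose error is asymptotically at most the minimax error that a controller knowing the parameters and the bounds could guarantee from the same measurements. The error exceeds this optimum by more than $\eps$ in $O(\eps^{-(p+2)/2})$ iterations. It exceeds $1+\kappa$ times the optimum by more than $\eps$ in only $O(\log(1/\eps))$ iterations, where $\kappa\ge1$ is a ratio of input gains. For $\rho\ge2$ and horizons of at least $2\rho$, both rates and the threshold $1+\kappa$ are optimal among deterministic controllers, in the worst case over a class of smooth models that may contain a known term. We do not claim that the scheme is computationally efficient.
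\end{abstract}

\section{Introduction}

Iterative learning control (ILC), which goes back to \cite{Arimoto}, uses the records of earlier runs to improve a system that operates repeatedly over a finite interval. Adaptive ILC (AILC) learns the plant parameters, and so allows the reference and the initial state to change between runs \cite{Chi}. Non-repetitive disturbances rule out perfect tracking. One then wants to know how small the error can be made, and in how many iterations that accuracy must be missed.

Gao, Shen, and Tayebi \cite{GST} extended AILC to non-affine systems with relative degree $\rho$ and an unknown disturbance bound $w$. Under a global Lipschitz condition, their Theorem 1 states that a gradient law with an adaptive dead zone achieves
\begin{equation}\label{old}
\limsup_{k\to\infty}|e_k(t+\rho)|\le w+\sqrt{2V_0(t)}+\sum_{i=0}^{t-1}K^{i,t}\big(w+\sqrt{2V_0(i)}\big),
\end{equation}
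where $V_0$ measures the initial estimation error. This radius does not vanish with $w$, and no rate is given. Relaxing the Lipschitz condition is left there as future work.

Sharper guarantees exist in neighboring settings. In periodic systems, a dead-zone law can bring the ultimate error down to the disturbance bound \cite{Sun}. For linear plants with unknown disturbance bounds, Sokolov \cite{Sok18,Sok21} approaches the optimal asymptotic error by selecting the unfalsified model with the best guaranteed performance. Ho, Le, Doyle, and Yue \cite{HLDY} bound the number of mistakes for nonlinear plants, given a compact model class and policies that meet a prescribed objective with a robustness margin. Ho \cite{Ho} determines the minimax transient peak of a scalar linear plant with a known disturbance bound.

A nonlinear plant with $\rho\ge2$ poses a further difficulty. Disturbances pass through the nonlinearity before they are measured, so the best attainable error depends on the operating point, the unknown parameters, and the unknown bounds. It cannot be handed to the controller as a target. Certainty equivalence can miss it even when the parameters are exact. To our knowledge, the cost of learning to match this error has not been determined before.

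Our contributions, under Assumptions \ref{a1}--\ref{a3} below, are the following.
\begin{itemize}
\item We design an AILC scheme whose excess over the known-plant minimax error is summable to the power $(p+2)/2$, without a global Lipschitz condition. In particular, it satisfies a bound of the form \eqref{old} with no $V_0$ terms and with at most $\rho$ disturbance terms.
\item With no tuning, the same scheme exceeds $1+\kappa$ times the minimax error by more than $\eps$ in at most $O(\log(1/\eps))$ iterations. The factor is $2$ when the input gain does not depend on the unmeasured states.
\item For $\rho\ge2$ and horizons of at least $2\rho$, we prove matching lower bounds for deterministic controllers over a class of smooth models with a known term. Every factor in $[1,1+\kappa)$ costs order $\eps^{-(p+2)/2}$ iterations, and every larger factor costs order $\log(1/\eps)$.
\end{itemize}

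Several tools come from earlier work. Joint set-membership estimation of parameters and bounds follows \cite{Sok18,Sok21}. Our weights are multiplicative, as in \cite{LW}. They are balanced in the manner of the window median of \cite{PPS}, and a related betting method for incomplete models appears in \cite{Kosoy}. The potential in Lemma \ref{depth} is a functional version of the parallel-body volume used in \cite{LPS}. The packing in our lower bound resembles the classical hard instance for Kelley's method \cite{Nesterov}. A factor of two is also familiar from interpolatory estimation \cite{MV}.

Section \ref{PF} states the problem, and Section \ref{design} constructs the controller. Section \ref{conv} gives its guarantees, and Section \ref{lower} gives the lower bounds. An example and conclusions follow in Sections \ref{example} and \ref{concl}. The proofs are collected in the Appendix.

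\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, and $\mathcal B(x,r)$ is the closed ball of radius $r$ about $x$. We write $(a)_+=\max\{a,0\}$ and $\mathbf 1_A$ for the indicator of $A$. The projection of $\R$ onto $[-\omega,\omega]$ is $\mathrm{sat}_\omega$. Throughout, $q=(p+2)/2$.

\section{Problem Formulation}\label{PF}

For iterations $k=1,2,\dots$ and times $t\in\{0,\dots,T-\rho\}$, the plant is
\begin{equation}\label{sys}
x_k(t+\rho)=F(\theta(t),X_k(t),u_k(t))+w_k(t),\qquad
F(\vt,X,u)=f_0(X,u)+\vt^\top f(X,u),
\end{equation}
where $X_k(t)=[x_k(t+\rho-1),\dots,x_k(t)]^\top$. The state, input, and disturbance are scalar, and $\theta(t)\in\R^p$ is unknown. The maps $f_0:\R^{\rho+1}\to\R$ and $f:\R^{\rho+1}\to\R^p$ are known and continuously differentiable. The reference is $r_k(t)$, and the error is $e_k(t)=x_k(t)-r_k(t)$.

\begin{assumption}\label{a1}
All $\theta(t)$ lie in a known ball $\Theta=\mathcal B(\underline\theta,R)$ with $R>0$. For some unknown $d_0>0$, one has $|\partial_uF|\ge d_0$ on $\Theta\times\R^{\rho+1}$.
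\end{assumption}
\begin{assumption}\label{a2}
There are unknown numbers $\bw(t)$ with $|w_k(t)|\le\bw(t)$ for all $k$. We put $w=\max_t\bw(t)$.
\end{assumption}
\begin{assumption}\label{a3}
The initial values $x_k(0),\dots,x_k(\rho-1)$ and the reference $r_k(\cdot)$ are available when iteration $k$ starts, and are bounded uniformly in $k$.
\end{assumption}

By continuity, $\partial_uF$ has a fixed sign, which we take to be positive. A \emph{controller} is a deterministic rule that computes $u_k(t)$ from the earlier iterations, the reference, the earlier inputs, and the states $x_k(i)$ with $i\le\max\{t,\rho-1\}$.

\begin{remark}
The setting of \cite{GST} is the special case in which $f_0\equiv0$, $\bw(t)\equiv w$, and $f$ is globally Lipschitz. Bounded references are used there as well. Our controllers do not use $\bw$, so their guarantees hold in particular for $\bw(t)=\sup_k|w_k(t)|$.
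\end{remark}

\emph{Objective}: Match, as $k\to\infty$, the smallest error that could be guaranteed with $\theta$ and $\bw$ known, and bound the number of iterations in which this error, or a multiple of it, is exceeded by more than $\eps$.

\section{Tracking Limit and AILC Design}\label{design}

\subsection{Tracking Limit Analysis}

Fix $k$ and $t$, and write $r=r_k(t+\rho)$. When $u_k(t)$ is chosen, the state $x_k(s+\rho)$ is still unmeasured for each $s$ in the window
\[
W_t=\{\max(0,t-\rho+1),\dots,t\}.
\]
Take parameters $\vt=(\vt(s))_{s\in W_t}$ in $\Theta$, disturbances $\xi=(\xi(s))_{s\in W_t}$, and a candidate input $u$. Put $z(i)=x_k(i)$ for $i\le\max\{t,\rho-1\}$, and continue by
\begin{equation}\label{pred}
z(s+\rho)=F(\vt(s),Z(s),u(s))+\xi(s),\qquad s\in W_t.
\end{equation}
Here $Z(s)=[z(s+\rho-1),\dots,z(s)]^\top$, $u(s)=u_k(s)$ for $s<t$, and $u(t)=u$. Denote $z(t+\rho)$ by $Y(\vt,\xi,u)$.

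A \emph{hypothesis} is a list $h=(\vt(s),\omega(s))_{s\in W_t}$ with $\vt(s)\in\Theta$ and $\omega(s)\ge0$. It predicts the interval
\[
I(h,u)=[y^-(h,u),y^+(h,u)]=\{Y(\vt,\xi,u):|\xi(s)|\le\omega(s)\text{ for all }s\in W_t\}.
\]
This interval grows with each $\omega(s)$. Its endpoints are continuous in $(h,u)$. Since $Z(t)$ does not depend on $u$, both endpoints increase in $u$ at rate at least $d_0$.

Let $h^*=(\theta(s),\bw(s))_{s\in W_t}$ be the true hypothesis. The \emph{known-plant minimax error} is
\begin{equation}\label{E}
E_k(t)=\min_{u\in\R}\ \max\{y^+(h^*,u)-r,\ r-y^-(h^*,u)\}.
\end{equation}

\begin{proposition}\label{limit}
Under Assumption \ref{a1}, the minimum in \eqref{E} is attained at a unique $u_k^*(t)$, and $I(h^*,u_k^*(t))=[r-E_k(t),r+E_k(t)]$. For each fixed $t$ and each controller, even one that knows $\theta$ and $\bw$, some disturbance with bounds $\bw$ gives $|e_k(t+\rho)|\ge E_k(t)$ for every $k$.
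\end{proposition}

\emph{Proof:} See Appendix A.

\subsection{Weighted Set-membership Adaptation}

For each time $s$, record the largest residual of every parameter value:
\begin{equation}\label{Lam}
\Lambda_1^s\equiv0,\qquad
\Lambda_{k+1}^s(\vt)=\max\big\{\Lambda_k^s(\vt),\ |x_k(s+\rho)-F(\vt,X_k(s),u_k(s))|\big\},\quad\vt\in\Theta.
\end{equation}
The remaining objects are kept separately for each $t$, and we suppress that index. The unfalsified hypotheses form the set
\[
S_k=\{h:\omega(s)\ge\Lambda_k^s(\vt(s))\text{ for all }s\in W_t\},
\]
which always contains $h^*$. Those that predict a certain overshoot or undershoot form the sets
\[
A_k^+(u)=\{h\in S_k:y^-(h,u)>r\},\qquad A_k^-(u)=\{h\in S_k:y^+(h,u)<r\}.
\]

Let $\mu_1$ be the product probability measure under which each $\vt(s)$ is uniform on $\Theta$ and each $\omega(s)$ has density $(1+\omega)^{-2}$ on $[0,\infty)$. After iteration $k$, set
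\begin{equation}\label{mu}
\mu_{k+1}(dh)=\mathbf 1_{S_{k+1}}(h)\Big(1+\mathbf 1_{A_k^+(u_k(t))\cup A_k^-(u_k(t))}(h)\Big)\,\mu_k(dh).
\end{equation}
Thus falsified hypotheses are discarded, and a survivor doubles its weight whenever it predicted the sign of the error.

\subsection{Implicit AILC Design}

Define
\[
a_k(u)=\max_{h\in S_k}y^-(h,u),\qquad b_k(u)=\min_{h\in S_k}y^+(h,u).
\]
Both extrema can be taken over the compact set where $\omega(s)=\Lambda_k^s(\vt(s))$ for all $s$. Hence they are attained, are continuous in $u$, and increase at rate at least $d_0$. The AILC input $u_k(t)$ is the smallest solution of
\begin{equation}\label{law}
\mathcal Z(u):=\mu_k(A_k^+(u))-\mu_k(A_k^-(u))+(b_k(u)-r)_+-(r-a_k(u))_+=0.
\end{equation}
When $a_k\le b_k$, the interval $[a_k,b_k]$ is the intersection of all unfalsified predictions. The law centers this intersection at the reference if it can. Otherwise, it balances the weights of the hypotheses that predict opposite signs of the error.

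\begin{proposition}\label{well}
Under Assumptions \ref{a1}--\ref{a3}, $\mathcal Z$ is continuous and nondecreasing and has a smallest zero. At $u=u_k(t)$,
\begin{equation}\label{bal}
\mu_k(A_k^+(u))=\mu_k(A_k^-(u)),\qquad \max\{b_k(u)-r,\ r-a_k(u)\}\le E_k(t).
\end{equation}
Moreover, $|u_k(t)|\le U$ and $|u_k^*(t)|\le U$ for all $k,t$. The constant $U$ depends only on $f_0,f,\Theta,d_0,T,w$ and the bounds in Assumption \ref{a3}.
\end{proposition}

\emph{Proof:} See Appendix B.

\begin{remark}
Equation \eqref{law} is scalar and monotone. However, each evaluation uses the stored data and involves global optimization and an integral in up to $\rho(p+1)$ dimensions. It is much more expensive than the gradient law of \cite{GST}. Our results bound errors and numbers of iterations, and say nothing about running time.
\end{remark}

\section{Convergence Analysis}\label{conv}

The following constants enter the analysis only. For $\sigma\ge0$, let $M(\sigma)$ be the supremum of $|x(i)|$ over all solutions of \eqref{sys} with initial values bounded as in Assumption \ref{a3}, parameters in $\Theta$, inputs in $[-U,U]$, and disturbances in $[-\sigma,\sigma]$. It is finite because $F$ is continuous and $T$ is finite. With $\mathcal K(\sigma)=[-M(\sigma),M(\sigma)]^\rho\times[-U,U]$, put
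\[
B=\max_{\mathcal K(w+2)}\|f\|,\qquad D=w+2RB+3,\qquad
L=\max_{\Theta\times\mathcal K(D)}\|\nabla_XF\|_1,\qquad G=1+L+\dots+L^{\rho-1}.
\]
The \emph{gain ratio} is
\[
\kappa=\max\frac{\partial_uF(\theta(t),X,u)}{\partial_uF(\theta(t),X',u)}\ge1.
\]
The maximum runs over all $t$ and all $(X,u),(X',u)\in\mathcal K(w)$ for which $X$ and $X'$ have the same last entry. Thus $\kappa=1$ if the input gain depends only on $x_k(t)$ and $u_k(t)$, and in particular if $\rho=1$.

\begin{theorem}\label{main}
Let system \eqref{sys} satisfy Assumptions \ref{a1}--\ref{a3} and be controlled by \eqref{Lam}--\eqref{law}. Then the states and inputs are bounded, and the following hold for every $t\in\{0,\dots,T-\rho\}$.

(i) With $q=(p+2)/2$,
\[
\sum_{k=1}^\infty\big(|e_k(t+\rho)|-E_k(t)\big)_+^{\,q}\le\rho\,q\,3^p\,(GD)^q.
\]
In particular, $\limsup_{k\to\infty}\big(|e_k(t+\rho)|-E_k(t)\big)\le0$.

(ii) For every $\eps\in(0,1]$,
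\[
\#\big\{k:|e_k(t+\rho)|>(1+\kappa)E_k(t)+\eps\big\}\le\rho\,(p+2)\log_2\frac{3\kappa GD}{\eps}.
\]
\end{theorem}

\emph{Proof:} See Appendix C.

No excitation is required. By Proposition \ref{limit}, even a controller that knows the plant cannot guarantee an error below $E_k(t)$.

To compare with \eqref{old}, let $\ell_i$ be the maximum of $|\partial F(\theta(s),X,u)/\partial X_i|$ over all $s$ and $(X,u)\in\mathcal K(w)$. Define $K_0=1$ and $K_j=\sum_{i=1}^j\ell_iK_{j-i}$ for $1\le j<\rho$.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{main},
\begin{equation}\label{new}
\limsup_{k\to\infty}|e_k(t+\rho)|\le\sum_{s\in W_t}K_{t-s}\,\bw(s).
\end{equation}
For $\rho=1$, the right side is $\bw(t)$. If $w=0$, then $|e_k(t+\rho)|>\eps$ for only $O(\log(1/\eps))$ values of $k$, and $\sum_k|e_k(t+\rho)|<\infty$.
\end{corollary}

\emph{Proof:} See Appendix D.

Under the Lipschitz condition of \cite{GST}, the $K_j$ are bounded independently of $w$. The disturbance-free conclusion needs no change of controller, whereas \cite{GST} switches off its dead zone in that case.

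For $\rho\ge2$, the value $E_k(t)$ depends on the inputs already applied in iteration $k$. A second controller matches a benchmark that has no such dependence. A \emph{policy} $\pi$ is a rule that maps the states available at each time of one iteration to an input. For $g=(\vt(s),\omega(s))_{s=0}^{T-\rho}$, let $J_k(g,\pi)$ be the supremum of $\max_{\rho\le i\le T}|x(i)-r_k(i)|$ under $\pi$. The supremum is over disturbances $|\xi(s)|\le\omega(s)$, with parameters $\vt(s)\in\Theta$ and the initial values of iteration $k$. The optimal peak error of the known plant is
\[
J_k^*=\inf_\pi J_k\big((\theta,\bw),\pi\big).
\]
Following the selection principle of \cite{Sok18,Sok21}, choose $(g,\pi)$ to minimize $J_k$ within $2^{-k}$, subject to $\omega(s)\ge\Lambda_k^s(\vt(s))$ for all $s$. Generate $u_k$ by applying $\pi$ to a virtual state $z$ that has the true initial values and obeys
\begin{equation}\label{virt}
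z(s+\rho)=F(\vt(s),Z(s),u_k(s))+\mathrm{sat}_{\omega(s)}\big(x_k(s+\rho)-F(\vt(s),X_k(s),u_k(s))\big).
\end{equation}
This rule is causal, since $z(i)$ is available as soon as $x_k(i)$ is.

\begin{theorem}\label{peak}
Under Assumptions \ref{a1}--\ref{a3}, this second controller keeps the states and inputs bounded, and
\[
\sum_{k=1}^\infty\Big(\max_{\rho\le i\le T}|e_k(i)|-J_k^*\Big)_+^{\,q}<\infty.
\]
\end{theorem}

\emph{Proof:} See Appendix E.

\section{Optimality Analysis}\label{lower}

We now show that the exponent, the threshold, and the logarithm in Theorem \ref{main} are all necessary. Fix $p\ge1$, $\rho$, $T$, and $\bk\ge1$, and let $\Theta=\mathcal B(0,1)$. Let $\mathcal P(\bk)$ be the class of infinitely differentiable models $(f_0,f)$ that satisfy
\[
\|f\|\le1,\qquad\|\nabla_XF\|_1\le8\bk,\qquad1\le\partial_uF\le\bk\qquad\text{on }\Theta\times\R^{\rho+1}.
\]
These models have gain ratio $\kappa\le\bk$. An \emph{experiment} is a choice of parameters, bounds $\bw(t)\le5$, disturbances, initial values, and references that obeys Assumptions \ref{a1}--\ref{a3}. Given $c\ge0$ and $\eps>0$, call iteration $k$ \emph{bad} if $|e_k(t+\rho)|>cE_k(t)+\eps$ for some $t$. Define
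\[
\mathcal N(c,\eps)=\sup_{(f_0,f)\in\mathcal P(\bk)}\ \inf_{\text{controllers}}\ \sup_{\text{experiments}}\ \#\{\text{bad iterations}\}.
\]
The controller may depend on the model and on $c$ and $\eps$, and its inputs are unrestricted.

\begin{theorem}\label{tri}
Let $\rho\ge2$ and $T\ge2\rho$. For all sufficiently small $\eps>0$, one has $\mathcal N(c,\eps)=\infty$ if $c<1$, and
\[
\mathcal N(c,\eps)\asymp
\begin{cases}
\eps^{-(p+2)/2},&1\le c<1+\bk,\\
\log(1/\eps),&c\ge1+\bk.
\end{cases}
\]
Here $\asymp$ hides positive constants that depend only on $c,p,\rho,T,\bk$. The scheme \eqref{Lam}--\eqref{law} attains the upper bounds for all $c\ge1$ at once.
\end{theorem}

\emph{Proof:} See Appendix F.

Taking $c=1$ shows that Theorem \ref{main}(i) cannot hold uniformly over $\mathcal P(\bk)$ with any exponent below $q$.

\begin{remark}\label{gap}
The hard models depend on $\eps$ and use the known term $f_0$. They can be written in the form of \cite{GST} with one more parameter, by taking the regressor $(f_0/2,f)$, the ball $\mathcal B((2,0),1)$, and the parameters $(2,\theta(t))$. All assumptions of \cite{GST} then hold. So for models with $f_0\equiv0$ and $p\ge2$ parameters, factors below $1+\bk$ still cost at least order $\eps^{-(p+1)/2}$ iterations. We do not close the gap of $1/2$ in the exponent for that subclass. Nor do we claim that $q$ is sharp for $\rho=1$ or in Theorem \ref{peak}.
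\end{remark}

\section{Illustrative Example}\label{example}

The following case can be worked out by hand. Let $\rho=2$, $T=3$, and
\[
x_k(t+2)=\theta_1(t)\,x_k(t+1)^2+\theta_2(t)\big(u_k(t)+u_k(t)^3\big)+w_k(t).
\]
Take $\Theta=\mathcal B((1,1),1/2)$, $\theta(t)\equiv(1,1)$, zero initial values and references, $\bw(0)=w$, and $\bw(1)=0$. The model is not globally Lipschitz, and $\kappa=1$.

With any estimates in $\Theta$, the certainty-equivalence law of \cite{GST} applies $u_k(0)=0$, predicts $x_k(2)=0$, and applies $u_k(1)=0$. Its error is $e_k(3)=w_k(0)^2$, which can equal $w^2$ in every iteration.

Our law also applies $u_k(0)=0$, because at $t=0$ the function $\mathcal Z(u)$ has the sign of $u$. Then $x_k(2)^2$ ranges over $[0,w^2]$, so $E_k(1)=w^2/2$. Theorem \ref{main} gives
\[
\sum_k\big(|e_k(3)|-w^2/2\big)_+^2<\infty.
\]
The worst-case ultimate error is therefore halved, without knowledge of $w$.

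\section{Conclusions}\label{concl}

Under Assumptions \ref{a1}--\ref{a3}, adaptive learning control can asymptotically match the minimax error of the known plant, with unknown disturbance bounds and no global Lipschitz condition. For $\rho\ge2$ and $T\ge2\rho$, the worst-case number of bad iterations over $\mathcal P(\bk)$ drops from a power of $1/\eps$ to a logarithm exactly at the factor $1+\bk$. Efficient implementations, multi-input plants, and the gap in Remark \ref{gap} remain to be studied.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{limit}}

The first term in \eqref{E} is a continuous increasing bijection of $\R$, and the second is a continuous decreasing bijection. Their maximum is therefore smallest exactly where they agree. This proves the first claim.

The inputs $u_k(0),\dots,u_k(t)$ and the number $E_k(t)$ do not depend on $w_k(s)$ for $s\in W_t$. In each successive iteration, choose these disturbances so that $x_k(t+\rho)$ is the endpoint of $I(h^*,u_k(t))$ farthest from $r$. By \eqref{E}, the error has magnitude at least $E_k(t)$. \done

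\subsection{Proof of Proposition \ref{well}}

\emph{Existence.} The endpoints $y^\pm(h,u)$ depend on $\omega(t)$ only through the additive term $\pm\omega(t)$. By Fubini's theorem, the sets $\{h:y^\pm(h,u)=r\}$ are $\mu_1$-null for each $u$. Since $\mu_k\le2^{k-1}\mu_1$, dominated convergence shows that $\mu_k(A_k^\pm(u))$ are continuous in $u$. Each of the four signed terms of $\mathcal Z$ is thus continuous and nondecreasing. Also $\mathcal Z(u)\to\pm\infty$ as $u\to\pm\infty$, so a smallest zero exists.

\emph{Proof of \eqref{bal}.} Let $u$ be a zero, and omit $k$ and $u$ from the notation. If $b>r$, then $A^-$ is empty, and \eqref{law} forces $a<r$. Likewise, if $a<r$, then $A^+$ is empty, and \eqref{law} forces $b>r$. There are thus two cases.

\emph{Case 1: $a<r<b$.} Both $A^+$ and $A^-$ are empty, and \eqref{law} gives $b-r=r-a=:v$. Since $h^*\in S_k$, we have $y^+(h^*,u)\ge r+v$ and $y^-(h^*,u)\le r-v$. The first inequality persists when $u$ increases, and the second persists when $u$ decreases. Hence $E_k(t)\ge v$.

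\emph{Case 2: $b\le r\le a$.} The last two terms of \eqref{law} vanish, so the two masses agree. Moreover, $\max\{b-r,r-a\}\le0\le E_k(t)$.

\emph{Boundedness.} Call $u$ \emph{bracketed} if
\begin{equation}\label{br}
Y(\vt,\xi,u)\le r\le Y(\vt',\xi',u)
\end{equation}
for some $\vt,\vt'$ with entries in $\Theta$ and some $\xi,\xi'$ with entries in $[-w,w]$. The input $u_k^*(t)$ is bracketed because $r\in I(h^*,u_k^*(t))$. The same argument applies to $u_k(t)$ in Case 1. In Case 2, take the parameters of hypotheses that attain $b$ and $a$, with $\xi=\xi'=0$.

Suppose that the inputs at times before $t$ are bounded uniformly in $k$. This holds vacuously for $t=0$. The quantity $Y(\vt,\xi,0)$ is obtained from bounded data by at most $T$ applications of the continuous map $F$. Hence $|Y(\vt,\xi,0)-r|\le C_t$ for all $k$ and all $\vt,\xi$ as above. Since $\partial_uY\ge d_0$, \eqref{br} gives $|u|\le C_t/d_0$. Induction on $t$ yields a constant $U$, with the stated dependence, that bounds every bracketed input. \done

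\subsection{Proof of Theorem \ref{main}}

The inputs are bounded by $U$, so the states are bounded by $M(w)$. We use three lemmas.

\begin{lemma}\label{sens}
If $|u|\le U$ and $\|\xi\|_\infty,\|\xi'\|_\infty\le D$, then
$|Y(\vt,\xi,u)-Y(\vt,\xi',u)|\le G\|\xi-\xi'\|_\infty$.
\end{lemma}

\emph{Proof of Lemma \ref{sens}:} Both solutions of \eqref{pred} stay in the convex set $\mathcal K(D)$. Let $d_j$ be their largest difference after $j$ steps. Then $d_0=0$ and
\[
d_j\le\max\{d_{j-1},\ Ld_{j-1}+\|\xi-\xi'\|_\infty\}.
\]
By induction, $d_j\le(1+L+\dots+L^{j-1})\|\xi-\xi'\|_\infty$. There are at most $\rho$ steps. \done

\begin{lemma}\label{depth}
Fix $s$, and let $\delta_k(s)=\max_\Theta(\Lambda_{k+1}^s-\Lambda_k^s)$. Under any controller, suppose that $\|f(X_k(s),u_k(s))\|\le B$ for all $k$, and let $D>0$ satisfy $D\ge w+2RB$. Then $0\le\Lambda_k^s\le D$ and
\[
\sum_{k=1}^\infty\delta_k(s)^q\le q\,3^pD^q.
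\]
\end{lemma}

\emph{Proof of Lemma \ref{depth}:} The residual of $\vt$ in \eqref{Lam} equals $w_k(s)+(\theta(s)-\vt)^\top f(X_k(s),u_k(s))$. This gives the first claim.

Put $\alpha=D/R^2$ and consider the Moreau envelopes
\[
\Phi_k(\zeta)=\min_{\vt\in\Theta}\big\{\Lambda_k^s(\vt)+\alpha\|\zeta-\vt\|^2\big\},\qquad\zeta\in\R^p.
\]
They satisfy $\Phi_k\le\Phi_{k+1}\le\Phi_1+D$.

Suppose that $\delta=\delta_k(s)>0$ is attained at $\vt_0$. With a suitable sign, the residual of iteration $k$ is an affine function $\lambda$ such that $\lambda\le\Lambda_{k+1}^s$ on $\Theta$ and $\lambda(\vt_0)=\Lambda_k^s(\vt_0)+\delta$. Its gradient $\beta$ satisfies $\|\beta\|\le B$. Replacing $\Lambda_{k+1}^s$ by $\lambda$ and minimizing over all of $\R^p$ gives
\[
\Phi_{k+1}(\zeta)\ge\lambda(\zeta)-\frac{\|\beta\|^2}{4\alpha}.
\]
Also $\Phi_k(\zeta)\le\Lambda_k^s(\vt_0)+\alpha\|\zeta-\vt_0\|^2$. Subtracting, completing the square, and using $\Phi_{k+1}\ge\Phi_k$, we obtain
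\begin{equation}\label{cap}
\Phi_{k+1}(\zeta)-\Phi_k(\zeta)\ge\Big(\delta-\alpha\Big\|\zeta-\vt_0-\frac{\beta}{2\alpha}\Big\|^2\Big)_+ .
\end{equation}
Since $\|\beta\|/(2\alpha)\le R/4$ and $\sqrt{\delta/\alpha}\le R$, the right side vanishes outside $\mathcal B(\underline\theta,3R)$. If $v_p$ is the volume of the unit ball, its integral is
\[
\frac{2}{p+2}\,v_p\,\delta\,(\delta/\alpha)^{p/2}=\frac{v_pR^p\delta^q}{qD^{p/2}}.
\]
Integrate \eqref{cap} over $\mathcal B(\underline\theta,3R)$ and sum over $k$. The left side sums to at most $Dv_p(3R)^p$, which proves the lemma. \done

\begin{lemma}\label{factor}
Let $m_k$ be the distance from $r$ to $I(h^*,u_k(t))$. Then
$|e_k(t+\rho)|\le(1+\kappa)E_k(t)+\kappa m_k$.
\end{lemma}

\emph{Proof of Lemma \ref{factor}:} Write $u=u_k(t)$, $u^*=u_k^*(t)$, and $E=E_k(t)$. We treat $u\ge u^*$, since the other case is symmetric. Let $\mathcal X$ be the compact set of vectors $Z(t)$ that are possible under $h^*$. They all have last entry $x_k(t)$, and $\mathcal X\times[u^*,u]\subset\mathcal K(w)$. Put
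\[
\Delta=\min_{X\in\mathcal X}\big[F(\theta(t),X,u)-F(\theta(t),X,u^*)\big]\ge0.
\]
Integrating the bound on the ratio of gains over $[u^*,u]$ shows that the bracket lies in $[\Delta,\kappa\Delta]$ for every $X\in\mathcal X$. Proposition \ref{limit} then gives
\[
I(h^*,u)\subset[r-E+\Delta,\ r+E+\kappa\Delta].
\]
Since $y^-(h^*,u)\le r+m_k$, we have $\Delta\le E+m_k$. The claim follows because $x_k(t+\rho)\in I(h^*,u)$. \done

\medskip
\emph{Proof of (i).} Let $h\in S_k$, and let $\xi(s)=x_k(s+\rho)-F(\vt(s),X_k(s),u_k(s))$ be its residuals in iteration $k$. Then
\begin{equation}\label{actual}
x_k(t+\rho)=Y(\vt,\xi,u_k(t)),\qquad
|\xi(s)|\le\Lambda_{k+1}^s(\vt(s))\le\min\{D,\ \omega(s)+\delta_k(s)\}.
\end{equation}
Put $\bar\delta_k=\max_{s\in W_t}\delta_k(s)$. Lemma \ref{sens} with $\xi'(s)=\mathrm{sat}_{\omega(s)}(\xi(s))$ shows that $x_k(t+\rho)$ is within $G\bar\delta_k$ of $I(h,u_k(t))$. This holds for every $h\in S_k$, so
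\[
a_k(u_k(t))-G\bar\delta_k\le x_k(t+\rho)\le b_k(u_k(t))+G\bar\delta_k.
\]
By \eqref{bal}, $|e_k(t+\rho)|\le E_k(t)+G\bar\delta_k$. Now use $\bar\delta_k^{\,q}\le\sum_{s\in W_t}\delta_k(s)^q$ and Lemma \ref{depth}.

\medskip
\emph{Proof of (ii).} We first show that the total mass of $\mu_k$ never increases. By \eqref{actual}, every $h\in S_{k+1}$ satisfies $x_k(t+\rho)\in I(h,u_k(t))$. Hence all of $A_k^-(u_k(t))$ is discarded if $e_k(t+\rho)\ge0$, and all of $A_k^+(u_k(t))$ is discarded otherwise. By \eqref{bal}, the mass lost is at least the mass gained by doubling on the other set. Therefore $\mu_k(S_k)\le1$ for all $k$.

Next we find a fixed set whose mass doubles in every iteration counted in (ii). Put $\gamma=\eps/(3\kappa G)\le1$. Let $Q$ consist of the hypotheses with
\[
\vt(s)\in\theta(s)+\frac{\gamma}{D}\big(\Theta-\theta(s)\big),\qquad
\bw(s)+\gamma\le\omega(s)\le\bw(s)+2\gamma,\qquad s\in W_t.
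\]
These parameters lie in $\Theta$ by convexity. The prior density of each such $\omega(s)$ is at least $D^{-2}$. Thus
\begin{equation}\label{prior}
\mu_1(Q)\ge\big[(\gamma/D)^p\,\gamma D^{-2}\big]^{|W_t|}\ge(\gamma/D)^{\rho(p+2)}.
\end{equation}
For $h\in Q$, we have $|(\vt(s)-\theta(s))^\top f|\le2RB\gamma/D\le\gamma$ on $\mathcal K(w+2)$. All observed residuals of $\vt(s)$ are therefore at most $\bw(s)+\gamma$ in magnitude. Hence $Q\subset S_k$ for every $k$, and $\mu_k(Q)$ never decreases.

Consider a solution of \eqref{pred} allowed by some $h\in Q$, with input $u_k(t)$. It stays in $\mathcal K(w+2)$. It is also a solution for the true parameters, with disturbances
\[
\xi'(s)=\xi(s)+(\vt(s)-\theta(s))^\top f(Z(s),u_k(s)),\qquad|\xi'(s)|\le\bw(s)+3\gamma\le D.
\]
Saturate $\xi'(s)$ at $\bw(s)$ and apply Lemma \ref{sens}. It follows that every point of $I(h,u_k(t))$ is within $3G\gamma=\eps/\kappa$ of $I(h^*,u_k(t))$.

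If iteration $k$ is counted in (ii), Lemma \ref{factor} gives $m_k>\eps/\kappa$. Then $r\notin I(h,u_k(t))$ for every $h\in Q$, so $\mu_{k+1}(Q)=2\mu_k(Q)$. After $n$ such iterations, $2^n\mu_1(Q)\le1$. By \eqref{prior}, $n\le\rho(p+2)\log_2(D/\gamma)$, as claimed. \done

\subsection{Proof of Corollary \ref{cor}}

Let $u^0$ solve $Y(\theta,0,u^0)=r$. It satisfies \eqref{br}, so $|u^0|\le U$. Compare the solution of \eqref{pred} for $(\theta,0,u^0)$ with that for $(\theta,\xi,u^0)$, where $|\xi(s)|\le\bw(s)$. Both stay in $\mathcal K(w)$. Let $d(s)$ be their absolute difference at time $s+\rho$. It vanishes for $s<\min W_t$, and
\[
d(s)\le\bw(s)+\sum_{i=1}^{\rho}\ell_i\,d(s-i),\qquad s\in W_t.
\]
Induction gives $d(t)\le\sum_{s\in W_t}K_{t-s}\bw(s)$. This sum therefore bounds $E_k(t)$, and Theorem \ref{main}(i) yields \eqref{new}.

If $w=0$, then $E_k(t)=0$, and the count follows from Theorem \ref{main}(ii). Finally,
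\[
\sum_k|e_k(t+\rho)|=\int_0^\infty\#\{k:|e_k(t+\rho)|>\eps\}\,d\eps.
\]
The integral is finite because the errors are bounded and $\log(1/\eps)$ is integrable at zero. \done

\subsection{Proof of Theorem \ref{peak}}

The pair $(\theta,\bw)$ is always feasible, so the selected $(g,\pi)$ satisfies $J_k(g,\pi)\le J_k^*+2^{-k}$. The policy $u\equiv0$ shows that $J_k^*$ is bounded in $k$. By \eqref{virt}, $z$ is a closed-loop solution allowed by $g$. Hence
\[
\max_{\rho\le i\le T}|z(i)-r_k(i)|\le J_k^*+2^{-k},
\]
and $z$ is bounded uniformly in $k$.

Replace the virtual disturbance at one time $s$ by zero. This gives another allowed closed-loop solution, with the same $Z(s)$ and the same input at time $s$. Thus
\[
|F(\vt(s),Z(s),u_k(s))-r_k(s+\rho)|\le J_k^*+1.
\]
Assumption \ref{a1} now bounds $u_k(s)$ uniformly, and \eqref{sys} bounds the true states. Lemma \ref{depth} therefore applies with suitable $B$ and $D$.

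The saturation in \eqref{virt} changes its argument by at most $\delta_k(s)$. Let $L'$ bound $\|\nabla_XF\|_1$, for parameters in $\Theta$, on a box that contains all the signals. Then
\[
|x_k(s+\rho)-z(s+\rho)|\le L'\|X_k(s)-Z(s)\|_\infty+\delta_k(s).
\]
Induction gives $\max_i|x_k(i)-z(i)|\le C\max_s\delta_k(s)$, with $C$ independent of $k$. The excess over $J_k^*$ is thus at most $2^{-k}+C\max_s\delta_k(s)$. Its $q$th power is summable by Lemma \ref{depth}. \done

\subsection{Proof of Theorem \ref{tri}}

\emph{Upper bounds.} On $\mathcal P(\bk)$ we have $B\le1$, $D\le10$, $L\le8\bk$, and $\kappa\le\bk$, whatever the initial values and references. For each $t$, Theorem \ref{main}(i) allows at most $\rho q3^p(GD/\eps)^q$ iterations with an excess above $\eps$. Summing this bound, or that of Theorem \ref{main}(ii), over $t$ gives the upper bounds.

\medskip
In the lower bounds, all references are zero. Every parameter, disturbance bound, and initial value that is not specified is also zero. We construct the data in response to the controller. Since the controller is deterministic, any fixed experiment consistent with these data reproduces them.

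We also use the following fact. Given $\phi_1,\dots,\phi_N\in\mathcal B(0,1)$, there is a smooth curve $\phi:\R\to\mathcal B(0,1)$ with $\phi(i)=\phi_i$ and $\|\phi'\|\le4$. It is obtained by traversing the segments between consecutive points with a smooth step function of slope at most $2$.

\medskip
\emph{Case $c<1$.} Take $f_0=u$, $f=0$, and $\bw(0)=1$. Then $E_k(0)=1$. By Proposition \ref{limit}, every iteration can be made bad when $\eps<1-c$.

\medskip
\emph{Case $1\le c<1+\bk$.} Put
\[
\eta=\frac{2(1+\bk)^2}{1+\bk-c}\,\eps\ge\eps,
\]
and take $\eps$ so small that $\eta\le1/2$.

\emph{Step 1: The candidates.} Let $P$ be a maximal subset of $\mathcal B(0,1)$ whose points are at distance at least $\sqrt{2\eta}$ from each other. The balls of that radius about $P$ cover $\mathcal B(0,1)$, so $|P|\ge(2\eta)^{-p/2}$. List the pairs in $P\times\{0,\dots,\lfloor1/\eta\rfloor\}$ as $(\vt_i,n_i)$, $i=1,\dots,N$, with $n_i$ nondecreasing. Then $N\ge2(2\eta)^{-q}$. Define
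\[
\omega_i=2+\tfrac12\|\vt_i\|^2+n_i\eta\in[2,\tfrac72],\qquad
\phi_i=-\vt_i,\qquad\tau_i=\vt_i^\top\phi_i+\omega_i\ge\tfrac32.
\]
For $j>i$,
\[
\vt_j^\top\phi_i+\omega_j-\tau_i=\tfrac12\|\vt_j-\vt_i\|^2+(n_j-n_i)\eta\ge\eta,
\qquad\vt_j^\top\phi_i-\omega_j\le-1.
\]
The intervals $H_{ji}=[\vt_j^\top\phi_i-\omega_j,\ \vt_j^\top\phi_i+\omega_j]$ therefore satisfy
\begin{equation}\label{H}
\tau_i\in H_{ii}\subset[\tau_i-7,\tau_i],\qquad
[\tau_i,\tau_i+\eta]\subset H_{ji}\quad\text{for }j>i.
\end{equation}
\emph{Candidate $j$} is the choice $\theta(1)=\vt_j$, $\bw(1)=\omega_j$, $\bw(0)=5$.

\emph{Step 2: The model.} Choose a smooth $10$-periodic function $\psi:\R\to[0,1]$ with $\psi=0$ on $[-7,0]$, $\psi(\eta)=1$, and $|\psi'|\le2/\eta$. Choose a smooth function $\chi$ with $\chi(y)=y$ on $[-1,1]$, $0\le\chi'\le1$, and $|\chi|\le2$. For $X=[x(t+\rho-1),\dots,x(t)]^\top$, set
\[
f_0(X,u)=u+\eta\,\psi\big(x(t+1)-x(t)\big)\big[1+(\bk-1)\chi(u/\eta)\big],\qquad f(X,u)=\phi(x(t)).
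\]
Then $1\le\partial_uF\le\bk$ and $\|\nabla_XF\|_1\le4(2\bk-1)+4=8\bk$. So the model belongs to $\mathcal P(\bk)$.

\emph{Step 3: One iteration.} The iterations are grouped into phases $i=1,\dots,N-1$. We omit the index $k$. In phase $i$, set $x(1)=i$. Then
\[
x(\rho+1)=f_0(X(1),u(1))+v,\qquad v=\theta(1)^\top\phi_i+w(1),
\]
and candidate $j$ allows exactly the values $v\in H_{ji}$.

Because $\rho\ge2$, the controller fixes $u(0)$ and $u(1)$ before it sees $x(\rho)$. Through $w(0)\in[-5,5]$, we can place $x(\rho)$ anywhere in an interval of length $10$. As a function of $x(\rho)$, the term $f_0(X(1),u(1))$ is continuous and $10$-periodic (and constant if $\rho>2$). Hence $f_0(X(1),u(1))-x(\rho)+\tau_i$ drops by exactly $10$ across that interval. By the intermediate value theorem, we can choose $w(0)$ so that this quantity is a multiple of $10$. Then $x(\rho+1)-x(\rho)\equiv v-\tau_i\pmod{10}$.

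The controller must choose $u=u(\rho)$ before it sees $x(\rho+1)$, and the resulting error is
\begin{equation}\label{err}
e(2\rho)=u+\eta\,\psi(v-\tau_i)\big[1+(\bk-1)\chi(u/\eta)\big].
\end{equation}
Under candidate $i$, \eqref{H} gives $\psi(v-\tau_i)=0$ for all allowed $v$, so $E(\rho)=0$. Under every candidate, $E(\rho)\le\eta/(1+\bk)$. Indeed, for $u=-\eta/(1+\bk)$, the right side of \eqref{err} equals $\eta\,(2\psi(v-\tau_i)-1)/(1+\bk)$.

We respond to the controller's choice as follows.
\begin{itemize}
\item If $|u|>\eps$, take $v=\tau_i$ and remain in phase $i$. All candidates $j\ge i$ allow this value. The error equals $u$, so the iteration is bad for candidate $i$.
\item If $|u|\le\eps$, take $v=\tau_i+\eta$ and end the phase. All candidates $j>i$ allow this value. The iteration is bad for each of them, since the choice of $\eta$ gives
\[
e(2\rho)=\eta+\bk u\ge\eta-\bk\eps>\frac{c\,\eta}{1+\bk}+\eps.
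\]
\end{itemize}
The candidates differ only at $t=1$. Hence all candidates that allow $v$ produce the same data throughout the iteration.

\emph{Step 4: Counting.} If some phase $i$ never ends, candidate $i$ is consistent with all the data and has infinitely many bad iterations. Otherwise, candidate $N$ is consistent with all $N-1$ phases, and each phase ends with an iteration that is bad for it. We continue that experiment with zero disturbances. In either case the initial values are bounded, and
\[
\mathcal N(c,\eps)\ge N-1\ge(2\eta)^{-q}.
\]
This is of order $\eps^{-q}$.

\medskip
\emph{Case $c\ge1+\bk$.} Let $n=\lfloor\log_{c+3}(1/(\sqrt p\,\eps))\rfloor$, and put $\sigma_j=(c+3)^j\sqrt p\,\eps\le1$ for $1\le j\le n$. Take $f_0=u$ and $f=\phi(x(t))$, where $\phi$ passes through $\sigma_j$ times the $l$th coordinate vector for all $j\le n$ and $l\le p$. Set $\bw(0)=\eps$, so that $E_k(0)=\eps$. We keep $\theta(0)$ in the cube $[-1/\sqrt p,1/\sqrt p]^p\subset\Theta$ and treat its coordinates one at a time.

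For coordinate $l$, use $x_k(0)$ to present the regressors with $j=1,\dots,n$ in turn. Before step $j$, suppose that all values of $\theta_l(0)$ in an interval of half-length $(c+3)^{1-j}/\sqrt p$ are consistent with the data. This holds for $j=1$. Then $\sigma_j\theta_l(0)$ ranges over an interval of half-length $(c+3)\eps$ about some point $y$.

Return $x_k(\rho)=u_k(0)+v$ with $v=y\pm(c+2)\eps$, choosing the sign so that $|x_k(\rho)|\ge(c+2)\eps$. This iteration is bad. The values with $|\sigma_j\theta_l(0)-v|\le\eps$ remain consistent. They form a subinterval of half-length $(c+3)^{-j}/\sqrt p$, so the construction continues. Any parameter in the final box gives $\mathcal N(c,\eps)\ge pn$, which is of order $\log(1/\eps)$. \done

\end{document}
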